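# EXTENDED LEAST SQUARES WITHOUT PASSIVITY VIA NONMONOTONE WEIGHTING COEFFICIENT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted extended least squares is studied for stable, invertible, identifiable scalar signal models, including ARMA models, driven by independent identically distributed noise with unbounded support and finite moments. It is shown that the passivity (positive real) condition can be removed by selecting the scalar weights and changing nothing else in the algorithm. A selection requiring only the model structure gives global strong consistency. If its threshold is fixed above a model dependent level, the cumulative excess prediction error is $O(\log k)$. The weights must be allowed to increase: when Ljung's local stability test gives an unstable eigenvalue, every nonincreasing selection with divergent sum fails with probability one. With occasional probing inputs, the same estimator gives stable and asymptotically optimal tracking for identifiable minimum phase ARMAX plants with atomless noise.

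## 1. INTRODUCTION

Extended least squares handles coloured noise by replacing unmeasured noise terms with residuals. Its convergence theory asks that a system associated with the noise be passive. For an ARMA model with noise polynomial $C$, the requirement is that $C^{-1}-\frac12$ be strictly positive real. This excludes many invertible models, and cannot be checked until $C$ is known.

The objective of this paper is to decide whether the condition belongs to the recursion itself, or only to the way in which its data have been weighted.

In earlier work, convergence under passivity is proved in [2], and [3] obtains squared parameter errors $O(k^{-1}\log k)$ and cumulative excess prediction errors $O(\log k)$. Counterexamples without passivity, and the eigenvalue test which explains them, are in [4-6]. Kumar and Moore [1] select the weights from a stability measure, lowering them when the signals appear unstable. They keep the weights monotone so that the passivity condition is preserved. The later weighted schemes of Bercu [7] and Guo [8] are also monotone and retain the condition.

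The known ways around the condition alter the algorithm, for example by adding noise to the measurements [9], letting the regression order grow [10], or filtering regressors and errors [11]. Large gains remove it in noise-free output error identification [12]. The controller of [13] is stable without it, but needs it for optimality. We know of no result that removes it, in the presence of noise, by scalar weights alone.

In this paper the response of [1] to an apparent instability is reversed. When a measurement is much larger than its recent past, the weight is raised, and then made to decay geometrically over a short window. By the classical exponential weighting argument [14], every model in the class is passive over such a window, apart from the energy stored at its start. Since the window follows a large innovation, that energy is small compared with the information gained.

There are three contributions. The first is a selection for which the unmodified recursion converges globally without passivity, for stable, invertible, identifiable scalar models in unbounded noise. It attains the orders of [3] if its threshold is fixed and large enough, and loses an arbitrarily slowly growing factor if the threshold is allowed to diverge. The second is a proof that no nonincreasing selection with divergent sum can do this, however it depends on past data. The third is an application to minimum variance control, where probing inputs are used as well as weights.

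Section 2 gives the models and the selection, and Section 3 the convergence analysis. Monotone weights are treated in Section 4 and adaptive control in Section 5. Conclusions are drawn in Section 6.

## 2. SIGNAL MODELS, ALGORITHM AND WEIGHTING COEFFICIENTS

**Signal Model Class.** Consider, for $k\ge1$,

$$z_k=\theta'x_k+\nu_k,\qquad x_{k+1}=Fx_k+gz_k+h\nu_k+bu_k, \tag{2.1}$$

where $z_k,u_k$ are scalars, $\theta\in\mathbb R^d$ is unknown, and $F,g,h,b$ are known. This is the linear, time invariant, scalar measurement case of the class in [1]. With $\Phi=F+g\theta'$ and $\Psi=F-h\theta'$,

$$x_{k+1}=\Phi x_k+(g+h)\nu_k+bu_k=\Psi x_k+(g+h)z_k+bu_k. \tag{2.2}$$

For the ARMAX model $A(\zeta)z=B(\zeta)u+C(\zeta)\nu$, with $\zeta$ the unit delay, $x_k$ lists past values of $z,u,\nu$ and $F$ is a nilpotent shift. Then $\det(I-\zeta\Phi)=A(\zeta)$ and $\det(I-\zeta\Psi)=C(\zeta)$.

**Noise Condition.** Throughout, the $\nu_k$ are independent and identically distributed, with zero mean, variance $\sigma^2$ and all moments finite, and

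$$\pi(t)=P(|\nu_1|\ge t)>0\quad\text{for every }t.$$

Let $\mathcal F_k$ be generated by $\nu_1,\dots,\nu_k$. Initial conditions are deterministic and arbitrary.

**Prediction Conditions.** Until Section 5, we take $b=0$, the matrices $F,\Phi,\Psi$ have their eigenvalues in the open unit disc, and $(\Phi,g+h)$ is reachable. For an ARMA model it suffices that $A,C$ be stable, coprime and of the specified degrees.

**Parameter and State Estimation.** Given $R_0>0$ and $\mathcal F_{k-1}$-measurable weights $\gamma_k\ge0$, the algorithm is

$$e_k=z_k-\hat\theta_{k-1}'\hat x_k,\qquad R_k=R_{k-1}+\gamma_k\hat x_k\hat x_k',\qquad \hat\theta_k=\hat\theta_{k-1}+\gamma_kR_k^{-1}\hat x_ke_k, \tag{2.3a}$$

$$\hat\nu_k=z_k-\hat\theta_k'\hat x_k,\qquad \hat x_{k+1}=F\hat x_k+gz_k+h\hat\nu_k+bu_k. \tag{2.3b}$$

This is the weighted least squares scheme of [1]. There is no projection, resetting or prefiltering.

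**Error Equations.** Put $\tilde\theta_k=\theta-\hat\theta_k$, $\tilde x_k=x_k-\hat x_k$, $q_k=\tilde\theta_k'\hat x_k$ and $\alpha_k=\hat x_k'R_{k-1}^{-1}\hat x_k$. Then

$$\hat\nu_k-\nu_k=\theta'\tilde x_k+q_k,\qquad \tilde x_{k+1}=F\tilde x_k-h(\hat\nu_k-\nu_k)=\Psi\tilde x_k-hq_k, \tag{2.4}$$

$$R_k\tilde\theta_k=R_{k-1}\tilde\theta_{k-1}-\gamma_k\hat x_k(\nu_k+\theta'\tilde x_k). \tag{2.5}$$

For any fixed $\vartheta$, the quantity $V_k(\vartheta)=(\vartheta-\hat\theta_k)'R_k(\vartheta-\hat\theta_k)$ satisfies the usual least squares identity

$$V_k(\vartheta)=V_{k-1}(\vartheta)+\gamma_k(z_k-\vartheta'\hat x_k)^2-\gamma_ke_k\hat\nu_k,\qquad e_k=(1+\gamma_k\alpha_k)\hat\nu_k. \tag{2.6}$$

**Passivity and Exponential Weighting.** The transfer function from $q$ to $\hat\nu-\nu$ is

$$H(\zeta)=1+\sum_{i\ge1}H_i\zeta^i=\frac{\det(I-\zeta F)}{\det(I-\zeta\Psi)},\qquad H_i=-\theta'\Psi^{i-1}h.$$

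The passivity condition, which we do not assume, is that $H-\frac12$ be strictly positive real.

The coefficients of $H$ are dominated by those of $(1+\zeta)^d(1-\zeta)^{-d}$. Take $\rho=1/(8d^2)$. By convexity, $\log[(1+\rho)/(1-\rho)]\le d^{-2}\log(9/7)$. Hence for every model in the class,

$$\kappa=\sum_{i\ge1}|H_i|\rho^i\le(9/7)^{1/d}-1\le\frac2{7d}. \tag{2.7}$$

**Weighting Coefficient Selection.** Fix thresholds $2\le M_1\le M_2\le\cdots$ with limit $M_\infty\le\infty$, and let $L=d$. Time is divided into *cycles* $j=1,2,\dots$. Cycle $j$ consists of a *waiting period* $r_j\le k\le t_j$ and a *window* $t_j<k\le t_j+L$, where $r_1=1$ and $r_{j+1}=t_j+L+1$. During cycle $j$, compute the stability measure

$$s_k=\max\{1,\ (1-M_j^{-1})s_{k-1},\ |\hat x_k|,\ |z_{k-1}|\},\qquad s_0=z_0=0. \tag{2.8a}$$

The *trigger time* $t_j$ is the first $k\ge r_j$ with

$$|z_k|\ge M_j\,(s_k+|\hat\theta_k'\hat x_k|). \tag{2.8b}$$

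In the waiting period $\gamma_k=0$, unless there is an *alarm*. This occurs at the first time $k_0$ in that period at which $\sum_{i=r_j}^{k_0}|\hat x_i|^2>jk_0$. After an alarm,

$$\gamma_k=\min\{w_{j-1},\ \alpha_{k_0}^{-1},\dots,\alpha_k^{-1}\},\qquad k_0\le k\le t_j. \tag{2.8c}$$

In the window,

$$\gamma_{t_j+i}=w_j\,\rho^{2i}z_{t_j}^{-2},\qquad 1\le i\le L. \tag{2.8d}$$

Here $w_0=1$. If $j=1$ or cycle $j$ has an alarm, then

$$w_j=M_j^2\,(1+|\hat\theta_{t_j}|^2)\operatorname{tr}R_{t_j}, \tag{2.8e}$$

and otherwise $w_j=w_{j-1}$.

Each $\gamma_k$ is $\mathcal F_{k-1}$-measurable. The rule (2.8c) is a monotone selection in the spirit of [1], and serves only to bring the signals back to a bounded region. The following lemma is proved in the Appendix.

**Lemma 2.1.** *Under the Prediction Conditions, every $t_j$ is finite a.s.*

## 3. CONVERGENCE ANALYSIS

**Theorem 3.1.** *Consider (2.1), (2.3) and (2.8) under the Noise and Prediction Conditions. There are constants $M^*,K^*$, depending only on the model and $\sigma^2$, such that if $M_\infty>M^*$ then the following hold a.s., with $\omega_k=1/\pi(K^*M_k^{3/2})$.*

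(i) *There are finitely many alarms, and $\hat\theta_k\to\theta$.*

(ii) $|\tilde\theta_k|^2=O(\omega_k\,k^{-1}\log k)$.

(iii) $\sum_{i=1}^k\{|\tilde x_i|^2+(e_i-\nu_i)^2\}$ *is both $o(k)$ and $O(\omega_k\log k)$.*

We use two standard facts [15].

- For adapted events $E_k$, the sums $\sum1_{E_k}$ and $\sum P(E_k|\mathcal F_{k-1})$ diverge together a.s., and their ratio then tends to one (Lévy's lemma).
- A locally square integrable martingale converges where its predictable quadratic variation is bounded. Elsewhere it is of smaller order than that variation.

*Proof.* The letters $K,c$ denote positive constants depending only on the model and $\sigma^2$. Constants in $O(\cdot)$ may be random. "Late" means beyond some a.s. finite time. We enlarge $M^*$ finitely many times.

Let $f_i=\Phi^{i-1}(g+h)$. By reachability we can use coordinates in which

$$\sum_{i=1}^L\rho^{2i}f_if_i'=I.$$

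This changes the norms in (2.8) only by constant factors. For a scalar or vector sequence $y$, define

$$\|y\|_j^2=z_{t_j}^{-2}\sum_{i=1}^L\rho^{2i}|y_{t_j+i}|^2,\qquad \xi_j=1+\sum_{i=1}^L\nu_{t_j+i}^2,\qquad \beta_j=\xi_j^{1/2}/M_j.$$

The $t_j$ are stopping times and the windows are disjoint, so the $\xi_j$ are independent and identically distributed. Thus

$$J^{-1}\sum_{j\le J}\beta_j^2\to(1+L\sigma^2)/M_\infty^2. \tag{3.1}$$

**Step 1. The state at a trigger.** Choose $\lambda<1$ with $\|\Psi^i\|\le K\lambda^{2i}$, and take $M^*\ge1/(1-\lambda)$. By (2.8a), there is a finite $k_1$ such that

$$|\hat x_i|,\ |z_{i-1}|\le K\lambda^{i-k}s_k,\qquad k_1\le i\le k. \tag{3.2}$$

The second form of (2.2) then gives $|x_k|\le Ks_k$ for late $k$.

Let $t=t_j$ be late. By (2.8b), each of $x_t$, $\hat x_t$ and $\hat\theta_t'\hat x_t$ has norm at most $K|z_t|/M_j$. Also $|z_t|\ge M_j$ and $\hat\nu_t-\nu_t=\theta'x_t-\hat\theta_t'\hat x_t$. So (2.2) and (2.4) give

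$$|z_t|\le2|\nu_t|,\qquad |\tilde x_{t+1}|\le K|z_t|/M_j,\qquad |x_{t+i}-z_tf_i|\le K|z_t|\beta_j\quad(1\le i\le L). \tag{3.3}$$

**Step 2. Passivity in a window.** From (2.4),

$$\theta'\tilde x_{t+i}=\theta'\Psi^{i-1}\tilde x_{t+1}+\sum_{l=1}^{i-1}H_l\,q_{t+i-l}.$$

Multiply by $\rho^i$ and apply Young's convolution inequality to obtain

$$\|\theta'\tilde x\|_j\le\kappa\|q\|_j+K|\tilde x_{t+1}|/|z_t|. \tag{3.4}$$

The same bound holds on any initial part of the window.

Write $V_k=V_k(\theta)$. Since $e_k\hat\nu_k\ge\hat\nu_k^2$, (2.4) and (2.6) give

$$V_k-V_{k-1}\le-\gamma_k\{q_k^2+2q_k(\nu_k+\theta'\tilde x_k)\}.$$

Sum over the window, using (3.3), (3.4), $\|\nu\|_j\le\beta_j$ and $\kappa\le2/7$. The result is

$$V_{t+L}-V_t\le w_j\{-\tfrac37\|q\|_j^2+K\beta_j\|q\|_j\}\le w_j\{-\tfrac13\|q\|_j^2+K\beta_j^2\}. \tag{3.5}$$

Put $\bar x_{t+i}=z_tf_i$ and $\delta_j=\|\hat x-\bar x\|_j$. By (2.4) and (3.3),

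$$\delta_j\le K(\beta_j+\|q\|_j).$$

Our choice of coordinates gives $\|v'\bar x\|_j=1$ for every unit vector $v$. Hence

$$R_{t+L}-R_t\ge w_j(1-2\delta_j)I,\qquad \|\hat x\|_j\le\sqrt d+\delta_j. \tag{3.6}$$

**Step 3. The alarms stop.** Start a new *run* at cycle 1 and at each cycle with an alarm. Within a run, $w_j$ has a constant value $w$, and the weights vanish between windows.

Consider the first $n$ cycles $j_0,\dots,J$ of a run which starts late. Let $\bar\beta^2$ be the mean of $\beta_j^2$ over these cycles, and let $l=t_J+L$. By (2.8e),

$$V_{t_{j_0}}\le Kw/M_{j_0}^2\le Kw\beta_{j_0}^2.$$

Summing (3.5) therefore gives

$$V_l/w+\sum_{j=j_0}^J(\|q\|_j^2+\delta_j^2)\le Kn\bar\beta^2. \tag{3.7}$$

Suppose $\bar\beta^2\le c$, with $c\le1$ small. Then (3.6) and (3.7) give $R_l\ge\frac12wnI$, and so $|\tilde\theta_l|^2\le Kc$. They also give $\|q\|_J^2\le KJ$. By (2.4) and (3.3),

$$|\tilde x_{l+1}|^2\le KJ\nu_{t_J}^2,\qquad\text{where }\nu_{t_J}^2=o(t_J).$$

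Let $k$ be in the next waiting period, with no alarm before time $k$. The estimate equals $\hat\theta_l$ through time $k-1$. With sums over $l<i\le k$, stability of $\Psi$ gives

$$\sum|\tilde x_i|^2\le K|\tilde x_{l+1}|^2+Kc\sum|\hat x_i|^2. \tag{3.8}$$

Stability of $\Phi$ gives $\sum|x_i|^2=O(k)$. For small $c$ we conclude that

$$\sum|\hat x_i|^2=O(k)+o(Jk).$$

For late $J$ this is below the alarm level $(J+1)k$, for all such $k$. So cycle $J+1$ has no alarm.

Consequently, every late run which ends has $\bar\beta^2>c$ over its whole length. The runs partition the cycles. If there were infinitely many, the limit in (3.1) would be at least $c$, which is false for $M^*$ large. So there is a last run.

Summing (3.5) along the last run and using (3.1),

$$\limsup_{J\to\infty}J^{-1}\sum_{j\le J}\delta_j^2\le K/M_\infty^2. \tag{3.9}$$

**Step 4. Result (i).** Let $N_k$ be the number of triggers up to time $k$. Set $p_k=\rho^{2i}\hat x_k/z_{t_j}^2$ for $k=t_j+i$ in a window, and $p_k=0$ otherwise. Put

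$$S_k=\sum_{i\le k}p_i\nu_i,\qquad Q_k=\max_{k_1\le i\le k}N_i^{2/3}|\tilde\theta_i|,$$

where $k_1$ is enlarged to lie in a window of the last run.

By (2.4), (3.2) and (2.8b), at a late trigger $t=t_j$,

$$\frac{|\tilde x_{t+1}|}{|z_t|}\le O(\lambda^t)+\frac K{M_j}\sum_{i=k_1}^t\lambda^{t-i}|\tilde\theta_i|\le O(\lambda^t)+\frac K{M_j}\,j^{-2/3}Q_t.$$

The second inequality uses $j/N_i\le1+t-i$.

On the part of window $j$ up to time $k$, we have $\|q\|_j\le j^{-2/3}Q_k\|\hat x\|_j$. Now sum (2.5), and bound the terms in $\theta'\tilde x$ by the Cauchy-Schwarz inequality, (3.4) and (3.6). With $J=N_k$,

$$|R_k\tilde\theta_k|/w\le O(1)+|S_k|+Q_k\sum_{j\le J}c_j\,j^{-2/3},$$

where

$$c_j=\kappa(\sqrt d+\delta_j)^2+K(\sqrt d+\delta_j)/M_j.$$

By (2.7) and (3.9), the means of the $c_j$ have upper limit at most $\frac27+K/M_\infty$. Summation by parts bounds the last sum by

$$\left(\tfrac67+K/M_\infty+o(1)\right)J^{1/3}.$$

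Also, by (3.6) and (3.9), $R_k/w\ge(1-K/M_\infty-o(1))JI$. So for $M^*$ large and $k$ late,

$$N_k^{2/3}|\tilde\theta_k|\le0.9\,Q_k+O(1+N_k^{-1/3}|S_k|).$$

Taking maxima,

$$Q_k=O\Big(1+\max_{t_1\le i\le k}N_i^{-1/3}|S_i|\Big). \tag{3.10}$$

Define

$$Y_l=2^{-l}\max\{|S_k-S_{t_{2^l}}|^2:\ t_{2^l}\le k\le t_{2^{l+1}}\}.$$

The sum of $|p_k|^2$ over window $j$ is at most $\|\hat x\|_j^2$. Hence (3.6), (3.9) and Lemma A1 of the Appendix give $\sum_{l\le m}Y_l=O(m)$.

If $2^m\le N_k<2^{m+1}$, then $|S_k|\le\sum_{l\le m}2^{l/2}Y_l^{1/2}$. So (3.10) gives

$$Q_k=O\Big(\sum_{l\le m}2^{l/6}(1+Y_l)^{1/2}\Big).$$

By the Cauchy-Schwarz inequality, for such $k$,

$$|\tilde\theta_k|^2=O(2^{-m}U_m),\qquad U_m=\sum_{l\le m}2^{-(m-l)/6}(1+Y_l),\qquad \sum_{m\le n}U_m=O(n). \tag{3.11}$$

In particular $|\tilde\theta_k|^2=O(N_k^{-1}\log N_k)$. Since $N_k\to\infty$, result (i) follows.

**Step 5. Results (ii) and (iii).** By (i) and (2.4), $\sum_{k\le n}|\tilde x_k|^2=o(n)$. Thus the mean squares of $x,z,\hat x$ and $\hat z_k=\hat\theta_{k-1}'\hat x_k$ are eventually at most $K$. For $k$ in cycle $j$, put

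$$D_k=2M_j(s_k+|\hat z_k|)+|\theta'x_k|. \tag{3.12}$$

For $k\le n$, (2.8a) gives

$$s_k^2\le(1-M_n^{-1})s_{k-1}^2+K(1+|\hat x_k|^2+z_{k-1}^2).$$

Hence $\sum_{k\le n}D_k^2\le KM_n^3n$ for late $n$. So $D_k\le K^*M_n^{3/2}$ for at least half of the times $k\le n$.

At most $LN_n$ of these times lie in windows. At every other late one, $\gamma_k=0$ and the event $|\nu_k|\ge D_k$ forces a trigger. Lévy's lemma gives $2N_n\ge(n/2-LN_n-O(1))/\omega_n$, and therefore

$$n=O(\omega_nN_n). \tag{3.13}$$

With (3.11), this proves (ii).

By (3.13), the times $k\le n$ with $2^m\le N_k<2^{m+1}$ all satisfy $k=O(\omega_n2^m)$. By (3.11), they contribute $O(\omega_nU_m)$ to

$$\sum_{k\le n}|\tilde\theta_k|^2(|\hat x_k|^2+|\hat x_{k+1}|^2).$$

This sum is therefore $O(\omega_n\log n)$. By (i) it is also $o(n)$. Result (iii) now follows from (2.4) and $e_k-\nu_k=\theta'\tilde x_k+\tilde\theta_{k-1}'\hat x_k$. ∇∇∇

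**Remarks.** 1. Any sequence $M_j\uparrow\infty$ gives a single rule which is consistent for every $\theta$ and every noise law allowed here. For a given noise law, $\omega_k$ can be made to grow as slowly as desired, with no knowledge of $\theta$. For Gaussian noise, thresholds of order $\log\log\log j$ give $O((\log k)^{1+\epsilon})$ in (iii) for every $\epsilon>0$. A constant threshold above $M^*$ gives $O(\log k)$.

2. Take $n=1$ in Step 3. A single late window with small $\beta_j$ at the start of a run brings the estimate within $K\beta_j$ of $\theta$, wherever it was before. This is why no projection is needed, although the estimate may pass through unstable noise models.

3. Large thresholds make the windows rare, so the constants can be very large. No claim of statistical efficiency is made.

## 4. MONOTONE WEIGHTING COEFFICIENTS

We now show that increases in the weights cannot be avoided. The proof combines the invariant manifold method for unstable equilibria [16, 17] with the Poisson equation method [18]. The additional difficulty is that the step sizes depend on the data and may fall abruptly.

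**Theorem 4.1.** *Assume the Noise and Prediction Conditions, and let $\operatorname{Re}H(\lambda)<0$ for some eigenvalue $\lambda$ of $\Phi$. Let $\gamma_k>0$ be any nonincreasing $\mathcal F_{k-1}$-measurable weights in (2.3). Then, a.s. on the event $\sum\gamma_k=\infty$, the estimate $\hat\theta_k$ does not converge to $\theta$, and*

$$\limsup_{k\to\infty}k^{-1}\sum_{i\le k}|\tilde x_i|^2>0.$$

*Proof.* Let $T_k=\sum_{i\le k}\gamma_i$, and let $\Gamma>0$ be the stationary covariance of $x_k$. By summation by parts, means taken with nonincreasing nonsummable weights inherit the limits and bounds of ordinary means.

If $T_k\to\infty$ and the mean square of $\tilde x$ tends to zero, it follows that $R_k/T_k\to\Gamma$ and $T_k^{-1}\sum_{i\le k}\gamma_i\hat x_iz_i\to\Gamma\theta$. Then $\hat\theta_k\to\theta$. It is thus enough to show that

$$\Omega=\{\hat\theta_k\to\theta,\ T_k\to\infty\}$$

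is a null event. We work on $\Omega$, and write $\tilde O(c_k)$ for a term which is $O(k^\epsilon c_k)$ for every $\epsilon>0$.

**Step 1. Averaging.** The steps $a_k=\gamma_k/T_k$ are nonincreasing, $a_k\le1/k$, and $\tau_n=\sum_{k\le n}a_k\to\infty$. Put

$$\bar R_k=R_k/T_k,\qquad y_k=(\tilde\theta_k,\bar R_k-\Gamma),\qquad X_k=(x_k,\tilde x_k).$$

By (2.2) and (2.4), $X_{k+1}=\mathcal A(y_k)X_k+\mathcal B\nu_k$, with $\mathcal A(0)=\operatorname{diag}(\Phi,\Psi)$ stable. Hence $X_k$ and $\nu_k$ are $\tilde O(1)$, and all their powers have bounded means. The mean square of $\tilde x$ tends to zero, so $y_k\to0$. Moreover,

$$y_k=y_{k-1}+a_k\varphi(y_{k-1},X_k,\nu_k)+\tilde O(a_k^2),$$

$$\varphi=\big(-\bar R^{-1}\hat x(\nu+\theta'\tilde x+\tilde\theta'\hat x),\ \ \hat x\hat x'-\bar R\big).$$

Let $\chi(y,X,\nu)$ be a polynomial in $(X,\nu)$ whose coefficients are $C^1$ near $y=0$. Let $\bar\chi(y)$ be its stationary mean for the frozen chain $X^+=\mathcal A(y)X+\mathcal B\nu$.

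The transition operator $\mathcal K_y$ of this chain preserves polynomials of bounded degree. Modulo constants, its eigenvalues are products of eigenvalues of $\mathcal A(y)$, so they lie inside the unit disc. Hence

$$\Pi-\mathcal K_y\Pi=E_\nu\chi-\bar\chi$$

has a polynomial solution $\Pi(y,X)$ with $C^1$ coefficients. Put

$$\mu=\chi-E_\nu\chi+\Pi(y,X^+)-\mathcal K_y\Pi.$$

Set these functions to zero for $y$ outside a small ball, and let a subscript $k$ denote evaluation at $(y_{k-1},X_k,\nu_k)$. Then $\mu_k$ is a martingale difference, and

$$\chi_k=\bar\chi(y_{k-1})+\mu_k+\Pi_k-\Pi_{k+1}+\tilde O(a_k). \tag{4.1}$$

Suppose $c_k$ is $\mathcal F_{k-1}$-measurable, with

$$0\le c_k\le a_k,\qquad |c_{k+1}-c_k|\le3(a_k-a_{k+1})+\tilde O(a_k^{3/2}). \tag{4.2}$$

Then (4.1), martingale convergence and summation by parts show that $\sum c_k(\chi_k-\bar\chi(y_{k-1}))$ converges.

**Step 2. The unstable coordinate.** In the stationary state, $E[x_kx_{k-i}']=\Phi^i\Gamma$. So $\bar\varphi(0)=0$, and the Jacobian of $\bar\varphi$ at zero is block triangular, with diagonal blocks $-\Gamma^{-1}H(\Phi)\Gamma$ and $-I$. By hypothesis it has an eigenvalue with positive real part.

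The centre-stable manifold theorem [19] gives a locally invariant $C^3$ graph, tangent at zero to the spectral subspace of the eigenvalues with nonpositive real part. Let $\psi(y)$ be the unstable coordinate of $y$ minus the graph function. Since $\psi_y\bar\varphi$ vanishes on $\psi=0$,

$$\psi_y(y)\bar\varphi(y)=\Lambda(y)\psi(y),$$

where $\Lambda$ is continuous and $\Lambda(0)$ is the unstable block. Choose coordinates so that $v'\Lambda(y)v\ge c|v|^2$ for small $y$. The subspace $\tilde\theta=0$ is stable for the Jacobian, so $\psi_y(0)y=\Delta\tilde\theta$ for some matrix $\Delta\neq0$.

Apply (4.1) to $\chi=\psi_y\varphi$. At $y=0$ the set $\tilde x=0$ is invariant and carries the stationary law. On it $\chi=-\Delta\Gamma^{-1}x\nu$, so $\Pi$ is constant there and $\mu=\chi$. Consequently,

$$\overline{|\mu|^2}(0)=\sigma^2\operatorname{tr}(\Delta\Gamma^{-1}\Delta')>0. \tag{4.3}$$

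Define the $\mathcal F_{k-1}$-measurable quantities

$$\eta_k=\psi(y_{k-1})+a_k\Pi_k,\qquad v_k=\eta_k/\sqrt{a_k}.$$

Then $\eta_k\to0$. With $v_k^+=\eta_{k+1}/\sqrt{a_k}$, Taylor's formula and (4.1) give

$$v_k^+=v_k+a_k\Lambda(y_{k-1})v_k+\sqrt{a_k}\,\mu_k+\varrho_k,\qquad v_{k+1}=\sqrt{a_k/a_{k+1}}\;v_k^+, \tag{4.4}$$

where $\varrho_k=\tilde O(a_k^{3/2}+\sqrt{a_k}-\sqrt{a_{k+1}})$. Since $a_k\le1/k$, summation by parts gives $\sum|\varrho_k|<\infty$. Also $a_kv_k=\sqrt{a_k}\,\eta_k$, so $v_k^+-v_k=\tilde O(\sqrt{a_k})$.

**Step 3. Escape.** Let $W(v)=(1+|v|^2)^{1/2}$ and $W_k=W(v_k)$. The Hessian of $W$ lies between $W^{-3}I$ and $W^{-1}I$, and its third derivatives are bounded.

Monotonicity of $a_k$ gives $W_{k+1}\ge W(v_k^+)$. So by (4.4), up to summable terms,

$$W_{k+1}-W_k\ge ca_k\frac{|v_k|^2}{W_k}+\frac{a_k|\mu_k|^2}{2W_k^3}+\sqrt{a_k}\,\frac{v_k'\mu_k}{W_k}. \tag{4.5}$$

The sequence $c_k=a_kW_k^{-3}$ satisfies (4.2). Indeed, passing from $v_k$ to $v_k^+$ changes $W^{-3}$ by $\tilde O(\sqrt{a_k})$. Passing from $v_k^+$ to $v_{k+1}$ changes it by at most $1-(a_{k+1}/a_k)^{3/2}$.

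We may therefore replace $|\mu_k|^2$ in (4.5) by its frozen mean, at the cost of a convergent series. By (4.3), the first two terms then total at least $c'a_k$, for some $c'>0$ and all late $k$. The last term sums to $o(\tau_n)$, since its predictable quadratic variation is $O(\tau_n)$. Thus $|v_k|\to\infty$.

Finally, $|\eta_{k+1}|/|\eta_k|=|v_k^+|/|v_k|$. For late $k$, up to summable terms,

$$\log\frac{|\eta_{k+1}|}{|\eta_k|}\ge ca_k+\sqrt{a_k}\,\frac{v_k'\mu_k}{|v_k|^2}-Ka_k\frac{|\mu_k|^2}{|v_k|^2}.$$

The last two terms sum to $o(\tau_n)$. Hence $|\eta_k|\to\infty$, which contradicts $\eta_k\to0$. ∇∇∇

**Remarks.** 1. Consider the example of [4],

$$A=1+0.9\zeta+0.95\zeta^2,\qquad C=1+1.5\zeta+0.75\zeta^2.$$

Here $H=1/C$, and $\operatorname{Re}C(\lambda)=-0.08375$ at the poles $\lambda$. Theorems 3.1 and 4.1 both apply to this model and to all nearby ones. On these models, every monotone selection with divergent sum fails a.s., whereas (2.8) converges a.s.

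2. The weights of [1, 7, 8] are monotone, and have divergent sum whenever the regressors are mean square bounded. So those least squares schemes converge to $\theta$ with probability zero on such models.

## 5. ADAPTIVE MINIMUM VARIANCE CONTROL

**Control Conditions.** Let (2.1) be an ARMAX model whose state contains $z_{k-1}$ and $u_{k-1}$. Assume the following.

- $C$ is stable. The polynomial $A$ need not be.
- The plant has unit delay ($\theta'b\ne0$) and is minimum phase.
- $(\Phi,[g+h,\ b])$ is reachable.
- The noise law has no atoms, and $\hat\theta_0'b\neq0$.
- The reference $z_k^*$ is bounded and deterministic.

**Control Law.** Use (2.8) with $L=2d$, and allow a trigger in cycle $j$ only at times $k\ge j^2$. For $0\le i<L$ put $u_{t_j+i}=0$, except that $u_{t_j+d}=z_{t_j}$. At all other times choose $u_k$ so that

$$\hat\theta_k'\hat x_{k+1}=z_{k+1}^*.$$

Occasional probing of this kind is a familiar device [20]. The equation for $u_k$ is a.s. solvable, because $\hat\theta_k'b$ is either equal to $\hat\theta_{k-1}'b$ or, given $\mathcal F_{k-1}$, a nonconstant affine function of $\nu_k$.

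**Theorem 5.1.** *Under the Noise and Control Conditions, there are constants $M^*,K^*$, now depending also on $\sup|z_k^*|$, such that if $M_\infty>M^*$ then, a.s.,*

$$\hat\theta_k\to\theta,\qquad \sum_{i\le k}(z_i^2+u_i^2)=O(k),\qquad \sum_{i\le k}(z_i-z_i^*-\nu_i)^2=o(k).$$

*If also $\omega_k=O(k^{1/2})$, the last sum is $O(k^{1/2+\epsilon})$ for every $\epsilon>0$.*

*Proof.* By the minimum phase condition, $x$ is the state of a stable causal filter driven by $z$ and $\nu$. In particular,

$$\sum_{i=l}^k|x_i|^2\le K|x_l|^2+K\sum_{i=l}^k(z_i^2+\nu_i^2). \tag{5.1}$$

In waiting periods, for $k\ge2$,

$$z_k=z_k^*+e_k=z_k^*+\nu_k+\theta'\tilde x_k+\tilde\theta_{k-1}'\hat x_k. \tag{5.2}$$

The Appendix proves Lemma 2.1 for this case also. We now follow the proof of Theorem 3.1.

For $i>d$, add $\Phi^{i-d-1}b$ to $f_i$. The vectors $f_1,\dots,f_{2d}$ then span $\mathbb R^d$, by reachability and the Cayley-Hamilton theorem. Since $u_{i-1}$ is an entry of $\hat x_i$, the bound (3.2) covers the input. So Steps 1 and 2 hold as written.

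Step 3 used stability of $\Phi$ only to bound $\sum|x_i|^2$. Here (3.3) gives $|x_l|^2\le KJ\nu_{t_J}^2$. Then (5.1), (5.2) and (3.8) give

$$\sum|x_i|^2\le O(k)+o(Jk)+Kc\sum|\hat x_i|^2,$$

which leads to the same conclusion for small $c$. Step 4 is unchanged. Thus $\hat\theta_k\to\theta$ and (3.11) holds.

By (3.3), the sum of $z_k^2$ over a late window $j$ is at most $K(\nu_{t_j}^2+\xi_j)$. By (2.4),

$$\sum_{k\le n}|\tilde x_k|^2=O(1)+o\Big(\sum_{k\le n}|\hat x_k|^2\Big).$$

Together with (5.1) and (5.2), these show that the mean squares of $x,\hat x,z,u$ are eventually at most $K$.

Since $N_n\le n^{1/2}$ and $\nu_k=\tilde O(1)$, the windows contribute $O(n^{1/2+\epsilon})$ to the tracking sum. By (5.2), the waiting periods contribute $o(n)$.

For the rate, suppose $N_n+1\le n^{1/2}/2$. Then the restriction $k\ge j^2$ is inactive on $[n/4,n]$, and the count in Step 5 gives (3.13), with $n/4$ in place of $n/2$. So if $\omega_n=O(n^{1/2})$, then in either case $n^{1/2}=O(N_n)$. Now (3.11) gives $|\tilde\theta_k|^2=O(k^{-1/2}\log k)$, and by (2.4) and (5.2) the waiting periods contribute $O(n^{1/2}\log n)$. ∇∇∇

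**Remark.** The exponent $\frac12+\epsilon$ is the one obtained in [1] under passivity. Unlike Theorem 3.1, however, this result does not rest on the weights alone, since the input is overridden during the windows.

## 6. CONCLUSIONS

For stable, invertible, identifiable scalar models in unbounded independent noise, the need for a passivity condition in extended least squares comes from the monotonicity of the weights. Monotone weights with divergent sum cannot overcome an unstable eigenvalue of the averaged recursion. Weights which jump after large innovations and then decay geometrically make the same recursion globally convergent.

The proofs do not cover bounded noise or vector measurements. Whether weights alone suffice in closed loop, without probing, also remains open.

## Appendix

**Proof of Lemma 2.1.** Suppose that cycle $j$ starts and never triggers. Let $D_k$ be as in (3.12), and put $\ell_k=\gamma_k\alpha_k/(1+\gamma_k\alpha_k)$. Both are $\mathcal F_{k-1}$-measurable, and

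$$\hat\theta_k'\hat x_k=(1-\ell_k)\hat z_k+\ell_kz_k.$$

So (2.8b) holds whenever $\ell_k\le1/(2M_j)$ and $|\nu_k|\ge D_k$. Since $\pi$ is positive, Lévy's lemma gives a contradiction once we show that, for some finite $D$,

$$D_k\le D\ \text{ and }\ \ell_k\le1/(2M_j)\quad\text{for infinitely many }k. \tag{A1}$$

*No alarm.* Here $\ell_k=0$, $\hat\theta_k$ is constant, and $\hat x$ has bounded mean square. So do $x$ and $z$. In the prediction case this follows from stability of $\Phi$. In the control case it holds because past values of $z,u$ are entries of $\hat x$. By (2.8a), $s$ and hence $D_k$ have bounded mean square, which gives (A1).

*Alarm at $k_0$.* From then on $\gamma_k$ is positive and nonincreasing, and $\gamma_k\alpha_k\le1$. Put $T_n=\sum_{k=k_0}^n\gamma_k$, and call a sequence $y$ *moderate* if

$$\sum_{k=k_0}^n\gamma_k|y_k|^2=O(1+T_n).$$

By monotonicity of $\gamma_k$, sequences of bounded mean square are moderate, and stable causal filters preserve moderation.

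In the prediction case take $\vartheta=0$. In the control case let $\vartheta$ be $\theta$ with the coefficients of $C$ replaced by zeros. For large $k$, the sequence $z_k-\vartheta'\hat x_k$ equals $z_k$ or $C(\zeta)\nu_k$ respectively, so it is moderate. Since $e_k\hat\nu_k\ge e_k^2/2$, (2.6) shows that $e$ and $\hat\nu$ are moderate.

In the prediction case, $x,z$ are moderate by stability of $\Phi$. In the control case they are moderate by (5.2) and the minimum phase condition. Then $\tilde x$ is moderate by (2.4) and stability of $F$. Hence so are $\hat x$, $s$, $\hat z=z-e$ and $D_k$.

If $T_n$ were bounded, then $\sum\gamma_k|\hat x_k|^2<\infty$, and so $\gamma_k\alpha_k\to0$. But $\gamma_k$ decreases only when $\gamma_k\alpha_k=1$. It would therefore be eventually a positive constant, a contradiction. Thus $T_n\to\infty$.

Finally, $\ell_k\le\log(\det R_k/\det R_{k-1})$ and $\operatorname{tr}R_n=O(T_n)$, so $\sum_{k=k_0}^n\gamma_k\ell_k=O(\log T_n)$. For a large enough $D$, the $\gamma$-weighted mean of $D_k^2/D^2+2M_j\ell_k$ is eventually below $\frac12$. This gives (A1). ∇∇∇

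**Lemma A1.** *Let $p_k$ be $\mathcal F_{k-1}$-measurable vectors, and let $n_0<n_1<\cdots$ be finite stopping times. Suppose $\sum_{n_l<k\le n_{l+1}}|p_k|^2=O(2^l)$ a.s. Then*

$$Y_l=2^{-l}\max_{n_l\le n\le n_{l+1}}\Big|\sum_{n_l<k\le n}p_k\nu_k\Big|^2$$

*satisfies $\sum_{l\le m}Y_l=O(m)$ a.s.*

*Proof.* Fix $G>0$. In block $l$, replace $p_k$ by zero from the first time at which the running sum of $|p_k|^2$ exceeds $G2^l$. This preserves $\mathcal F_{k-1}$-measurability. It changes nothing on an event whose probability tends to one as $G\to\infty$.

For the modified sequence, Burkholder's inequality [15] and the Cauchy-Schwarz inequality give, with sums over block $l$,

$$E[Y_l^2\,|\,\mathcal F_{n_l}]\le K4^{-l}E\Big[\Big(\sum|p_k|^2\nu_k^2\Big)^2\,\Big|\,\mathcal F_{n_l}\Big]\le KG^2E\nu_1^4.$$

So the $Y_l$ have bounded conditional means and variances. The martingale strong law gives $\sum_{l\le m}Y_l=O(m)$. ∇∇∇
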